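# The Worst-Case Sampling Cost of Deep Norm-Bounded Graph Convolutional Networks Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

FastGCN, proposed by Chen, Ma, and Xiao, estimates the loss of a graph convolutional network (GCN) from samples whose sizes add across layers instead of multiplying. We ask whether any sampling scheme can reach accuracy $\varepsilon$ at depth $M$ at a cost that is polynomial in $M$ and $1/\varepsilon$ and independent of the graph. The answer is no, even for regular undirected graphs, ReLU activations, and weights of spectral norm at most one. For every large $M$ there is such a GCN, of depth $M$ and width at most $M$, whose loss takes $M^{\Omega(\log M)}$ adaptive queries to estimate within $1/M$ in the worst case. If the layers may be vertex-dependent 1-Lipschitz maps that fix zero, the bound becomes $(1/\varepsilon)^{\Omega(\log M)}$, for small $\varepsilon$ and $M\ge\log^3(1/\varepsilon)$. Conversely, for this whole class, with bounded features and a Lipschitz loss, $(2/\varepsilon)^{O(\log^{3/2}M)}$ queries suffice on every undirected graph.

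## 1 Introduction

Many graphs that arise in learning are too large to read at every training step. Models on such graphs are therefore evaluated from samples, and the sample size determines how far a model scales.

A standard model is the GCN of Kipf and Welling (2017),
$$H^{(l+1)}=\sigma(\hat AH^{(l)}W^{(l)}),\qquad l=0,\dots,M-1,$$
where $\hat A$ is the normalized adjacency matrix and the rows of $H^{(l)}$ are vertex embeddings. Its loss is an average over the vertices.

Sampling neighbors recursively, as in GraphSAGE (Hamilton et al., 2017), costs the product of the sample sizes of the layers. Chen, Ma, and Xiao (2018) read each layer as an integral transform and shared one sample across the layer. Their method, FastGCN, costs the sum of the sample sizes. They proved consistency without a rate, and their variance analysis concerns one layer before the nonlinearity. This leaves a basic question: can a guaranteed accuracy be obtained without the product?

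There are reasons to expect so. Weights of norm at most one do not amplify errors. The matrix $\hat A$ is symmetric, and a few difficult vertices hardly affect an average. Without the nonlinearity, random walks give a polynomial scheme.

Our main result is that no polynomial scheme exists. We construct a reversible chain with several levels of hidden bits. A GCN decodes each level from the one below and loses only a constant factor in amplitude. A sampler needs $M^{\Omega(1)}$ measurements at one level to obtain a single measurement at the next. A product over $\Omega(\log(1/\varepsilon))$ levels is therefore unavoidable. We complement this with an estimator showing that the worst-case cost is no more than quasi-polynomial.

## 2 Related Work

Layerwise sampling has been refined by conditioning on the next layer (Zou et al., 2019), and neighbor sampling by storing past activations (Chen, Zhu, and Song, 2018). The work closest to our question is that of Sato et al. (2022). They approximate an embedding with $\varepsilon^{-2M}$ queries, up to logarithmic factors and constants depending on the model. They prove optimality in $\varepsilon$ for one layer and leave deeper networks open.

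Another line of work studies repeatedly nested expectations. At fixed depth, multilevel Monte Carlo (Giles, 2008) attains nearly the rate $\varepsilon^{-2}$; see Syed and Wang (2023). For $T$ Lipschitz stages, Şen et al. (2026) obtain $O(\varepsilon^{-2}\log^{2T-2}(1/\varepsilon))$. Polynomial dependence on the depth is known when each stage is an $O(1/M)$ perturbation of the identity (Beck et al., 2020), and for optimal stopping at fixed accuracy (Chen and Goldberg, 2018). Andoni et al. (2019) treat linear systems on graphs. Our lower bound shows that a cost polynomial in both depth and inverse accuracy does not extend to GCN.

Several of our tools are classical. The lower bound uses:

- moment matching (Lepski et al., 1999);
- randomized Kaczmarz updates (Strohmer and Vershynin, 2009);
- recovery from one-bit measurements by correlation (Plan and Vershynin, 2013);
- rotation by successive projections (Aharonov and Vardi, 1980).

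The upper bound adapts multilevel and auxiliary space preconditioning (Bramble et al., 1990; Xu, 1996), with iterates evaluated lazily as in Nguyen and Onak (2008).

## 3 Loss Estimation through Sampling

Graphs are finite, simple, and undirected, with $n$ vertices. We put $\hat A=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the degree matrix of $A+I$. Vector norms are Euclidean and logarithms are binary. A *nonexpansive network* and its loss are
$$H^{(l+1)}(v,:)=\phi_{l,v}\big((\hat AH^{(l)})(v,:)\big),\qquad L=\frac1n\sum_v g\big(H^{(M)}(v,:)\big).$$
Here $g$ and all $\phi_{l,v}$ are 1-Lipschitz, $\phi_{l,v}(0)=0$, and the rows of $H^{(0)}$ have norm at most one.

A *normalized GCN* is the case $\phi_{l,v}(y)=\sigma(yW^{(l)})$, with $\sigma$ the ReLU and $\|W^{(l)}\|_2\le1$. By homogeneity, this covers all ReLU GCNs if the error is measured relative to the product of the spectral norms.

An estimator knows $n$, $g$, and, for a GCN, the weights. It may adaptively make three kinds of queries:

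- a *vertex query* returns the degree, features, and maps $\phi_{l,v}$ of a vertex;
- a *neighbor query* returns the $j$th neighbor of a vertex;
- a *pair query* tells whether two vertices are adjacent.

An *$\varepsilon$-estimator* returns $L$ within $\varepsilon$ with probability at least $2/3$ on every input. Its *cost* is its maximum number of queries over graphs of all sizes. Below, $c$ and $C$ are positive absolute constants. All proofs are in the appendix.

**Theorem 1.** *Let $\mu=\min\{M,1/\varepsilon\}\ge C$. There is a normalized GCN of depth $M$ and width at most $\mu$, with scalar output and $g(h)=h$, for which every $\varepsilon$-estimator costs at least*
$$\mu^{c\log\mu}.$$
*This holds even on regular graphs, and even if a vertex query also returns the corresponding row of $\hat A^jH^{(0)}$ for every $j$. The same bound holds for estimating, within $\varepsilon$, the gradient of $L$ with respect to the last weight matrix.*

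**Theorem 2.** *Let $1/\varepsilon\ge C$ and $M\ge\log^3(1/\varepsilon)$. Every $\varepsilon$-estimator for nonexpansive networks of depth $M$ and width at most $M$ costs at least $(1/\varepsilon)^{c\log M}$.*

**Theorem 3.** *Let $M\ge2$ and $0<\varepsilon\le1$. For nonexpansive networks of any width, there is a random matrix $\hat H$ with*
$$\mathrm E\|\hat H-H^{(M)}\|_F^2\le\varepsilon^2\|H^{(0)}\|_F^2,$$
*any row of which can be computed with $(2/\varepsilon)^{O(\log^{3/2}M)}$ queries in expectation. There is an $\varepsilon$-estimator of cost $(2/\varepsilon)^{O(\log^{3/2}M)}$.*

### 3.1 Hard Instances

Fix integers $k\ge1$ and $t\ge2$, and put $m=t^6$ and $p=1/((k+1)m)$. The instance hides a sign $s\in\{\pm1\}$. For $w\in\mathbb R^m$, write $\hat w=w/\sqrt m$, and let $F(w)$ be $\sum_jw_j/\sqrt m$ clipped to $[-1,1]$. The entrywise product is denoted by $\circ$.

Let $\nu_+$ be uniform on $\{\pm\frac12\}$. Let $\nu_-$ give mass $\frac34$ to $0$ and $\frac18$ to each of $\pm1$. Both have first three moments $0,\frac14,0$. However, the mean of $z^+=\max\{z,0\}$ is $\frac14$ under $\nu_+$ and $\frac18$ under $\nu_-$.

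We define a bipartite Markov kernel $P$ on *states* and *hubs*. A state is a tuple $(x^{(0)},\dots,x^{(k)})$ of vectors in $\{\pm1\}^m$. By convention, $x^{(k+1)}=s\mathbf 1$. A step from a state proceeds as follows.

1. Choose a level $r\in\{0,\dots,k\}$, an index $i\in\{1,\dots,m\}$, and $w\in\{\pm1\}^m$, uniformly.
2. Draw a sign $b$ with mean $F(w\circ x^{(r+1)})$.
3. Draw $z$ with probability $(1+zx_i^{(r)})\nu_b(z)$.
4. Move to the hub that records $(r,i,w,z)$ and all bits of the state except $x_i^{(r)}$.

A step from a hub draws the missing bit with mean $z$.

A plain GCN needs one more ingredient in order to recognize the hubs. A *flag* $\chi$ is the indicator of one of the following sets: the hubs of a given level $r$; those with a given pair $(r,i)$; or those of a given level $r$ with $w_j=-1$ for a given $j$. Every state and hub carries an extra sign $\tau_\chi$ for each flag. A step flips $\tau_\chi$ independently with probability $\delta/2$ if the hub involved has $\chi=1$, and keeps it otherwise. Here $\delta\in(0,\frac12]$ is rational.

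The chain is reversible, because the law of $b$ does not involve $x_i^{(r)}$. It has a stationary law that gives mass $\frac12$ to the states and is uniform on them. We discard hubs of mass zero. The variables $(r,i,w)$ and $\tau$ are called *visible*. They form a Markov chain of their own, whose law does not depend on $s$.

To decode $s$, use two registers $X,Y\in\mathbb R^m$. Let $O_r$ be the identity except at hubs of level $r$, where it performs
$$Y\leftarrow Y-\langle\hat w,Y\rangle\hat w+X_i^+\hat w,\qquad X_i\leftarrow0 .$$
This map is 1-Lipschitz and fixes zero. For an integer $\kappa\ge2$, put
$$P_\kappa=(1-1/\kappa)I+P/\kappa,\qquad K=P_\kappa^{\kappa}.$$
A *round* applies $K$ and then $O_r$. *Phase $r$* consists of $1/p+1$ rounds, one more application of $K$, and a cleanup. The cleanup sets $(X,Y)\leftarrow(Y,0)$ at states and $(X,Y)\leftarrow(0,0)$ at hubs.

**Proposition 4.** *Start with $X=x^{(0)}/\sqrt m$ at states and all other register values zero. After phases $0,\dots,k$, we have $X=s\gamma\hat{\mathbf 1}$ at states and $X=0$ at hubs. The number $\gamma$ does not depend on $s$, and $\gamma\ge\gamma_0:=2^{-22(k+1)}$.*

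A sampler sees only a few branches of the chain. The *forest process* has countably many roots, which are independent uniform states. Every node has countably many children, obtained by independent steps of $P$. *Reading* a node reveals its bits of level 0, and also $z$ if the node is a hub of level 0.

**Proposition 5.** *Suppose a procedure knows all visible variables of the forest process and adaptively reads at most $N$ nodes. Its output laws for $s=1$ and $s=-1$ are within total variation distance $2N(2/t)^k$.*

The next result turns the chain into a graph.

**Proposition 6.** *For every $N$ there are two regular graphs, one for each $s$, of the same size and degree, with the following properties. Each vertex has a state or a hub as its type. The type frequencies are the stationary law, and $\hat A$ acts on functions of the type as $P_\kappa$. Suppose the vertex names and neighbor orders are random, and vertex data depend only on visible and readable variables. Then any $N$ queries can be simulated, within total variation distance $1/12$, by reading at most $2N$ nodes of the forest process.*

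Finally, the decoder can be built from ordinary GCN layers.

**Proposition 7.** *Let $t=2^k$. For suitable $\kappa$ and $\delta$, there is a normalized GCN of depth and width $2^{O(k)}$, independent of $s$ and with positive scalar output, whose average outputs on the two graphs differ by at least $2^{-O(k)}$. Its input is a function of the visible variables, plus a linear function of $x^{(0)}$ at states.*

### 3.2 Variance Reduction

This subsection gives the main step of the estimator in Theorem 3 and uses separate notation. Let $P=D^{-1}(A+I)$. Inner products of vertex functions are taken under its stationary law $\pi(v)\propto D_{vv}$. Put $\omega=\sqrt{1-1/M}$ and $Z_l=\omega^lD^{-1/2}H^{(l)}$. Then
$$Z_{l+1}(v)=\psi_{l,v}\big(\omega PZ_l(v)\big),$$
where the rescaled maps $\psi_{l,v}$ are 1-Lipschitz and fix zero. Let $\mathcal A=I-\omega^2P^2$, whose spectrum lies in $[1/M,1]$.

Take a complete 4-ary tree with levels $0,\dots,h$, where $h=\lceil\log M\rceil$ and the leaves have level 0. Subdivide its edges so that level $j\ge1$ is $2^{j-1}$ steps above the leaves, and attach one pendant node to each leaf. Label the whole tree by a stationary random walk. Let $u_i^{(l)}$ be the label of leaf $i$ for even $l$, and that of its pendant node for odd $l$. For random arrays indexed by the leaves, $\|y\|^2$ is the expected average of $|y(i)|^2$.

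Let $E_j$ average an array within the subtrees of level $j$, so that $E_0=I$, and put $E_{h+1}=0$. Define
$$\Pi_j=E_{j-1}-E_j,\qquad B=h^{-1/2}\sum_{j=1}^{h+1}2^{-j}\Pi_j .$$
The $\Pi_j$ are orthogonal projections that sum to $I$. Hence $(4M\sqrt h)^{-1}I\preceq B\preceq I/2$. Given an approximation $\tilde Z$, Algorithm 1 propagates a correction with the fixed matrix $I-B$ in place of $P$.

> **Algorithm 1.** One tree pass, given $\tilde Z$ with $\tilde Z_0=Z_0$.
>
> 1. Sample the labeled tree and set $y_0=0$.
> 2. For $l=0,\dots,M-1$ and each leaf $i$, let $u=u_i^{(l+1)}$. Draw a fresh unbiased estimate $S$ of $P\tilde Z_l(u)$ and set
> $$y_{l+1}(i)=\psi_{l,u}\big(\omega S+\omega((I-B)y_l)(i)\big)-\tilde Z_{l+1}(u).$$

For a vertex function $f$, define the array
$$J_lf=f(u^{(l)})-\omega^2(I-B)\,(Pf)(u^{(l+1)}).$$
The following bound is uniform over graphs. It yields a contraction of the mean squared error by $1-\Omega(1/\sqrt{\log M})$ per correction.

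**Proposition 8.** *There is $\Lambda=O(\sqrt{\log M})$, with $\Lambda\ge1$, such that $\|B^{-1/2}J_lf\|^2\le\Lambda\langle f,\mathcal Af\rangle$ for all $f$ and $l$.*

### 3.3 Comparison with FastGCN and GraphSAGE

GraphSAGE uses neighbor queries. FastGCN uses vertex and pair queries, and its importance distribution is uniform on a regular graph. Theorem 1 covers both, together with every adaptive combination of them. It also allows the precomputation of $\hat AH^{(0)}$ used by Chen, Ma, and Xiao. It does not cover methods that store nonlinear activations for the whole graph.

At $\varepsilon=1/M$, the general bounds of Sato et al. and Şen et al. are at least exponential in $M$. Theorems 1 and 3 place the optimal cost for a normalized GCN between $2^{\Omega(\log^2M)}$ and $2^{O(\log^{5/2}M)}$. Unlike the bound of Sato et al., Theorem 3 controls the error on average over the vertices.

## 4 Conclusions

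No scheme in this query model estimates the loss of every normalized GCN at a graph-independent cost polynomial in depth, width, and inverse accuracy. A quasi-polynomial cost is attainable. For nonexpansive networks in the range of Theorem 2, the optimal exponent of $1/\varepsilon$ lies between $\log M$ and $\log^{3/2}M$, up to constants. We have not closed this gap.

The results concern the worst case. The hard graphs are very large and have large degrees, and the estimator is not intended as a practical method. A polynomial guarantee for deep sampling must use additional properties of the graph or the network.

## Appendix A. Proofs of the Lower Bounds

### Proof of Proposition 4

Fix a phase $r$, and write $x=x^{(r)}$ and $x'=x^{(r+1)}$. Define the following functions, each zero where unspecified:

- $f_0=x$ and $h_0=x'$ at states;
- $f_2=ze_i$, $h_2=\langle\hat w,x'\rangle\hat w$, and $h_3=z^+\hat w$ at hubs of level $r$;
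- $f_1=Pf_0-f_2$ and $h_1=Ph_0-h_2$.

Given the state and a choice $(r,i,w)$,
$$\mathrm Ez=\frac{x_i}{4},\qquad \mathrm Ez^+=\frac{3+F(w\circ x')}{16}+\frac{x_i}{8}.$$
By symmetry, $\mathrm E_w[F(w\circ x')\hat w]=c_Fx'/m$. Here $c_F=\mathrm E\min\{G^2,|G|\}$ and $G=\sum_jw_j/\sqrt m$. Since $\min\{G^2,|G|\}\ge G^2-G^4/4$ and $\mathrm EG^4\le3$, we have $c_F\ge\frac14$.

Level $r$ is chosen with probability $pm$, while $\mathrm E\hat w=0$ and $\mathrm E\hat w\hat w^\top=I/m$. Therefore
$$Pf_0=f_1+f_2,\qquad Pf_1=(1-p)f_0,\qquad Pf_2=\tfrac p4f_0,$$
$$Ph_0=h_1+h_2,\qquad Ph_1=(1-p')h_0,\qquad Ph_2=ph_0,\qquad Ph_3=\tfrac{pc_F}{16}h_0,$$
where $p'=7p/4$ if $r<k$ and $p'=p$ if $r=k$.

Suppose the phase starts from $X=af_0$ and $Y=0$, with $a>0$. Throughout the phase, $X=\sum\alpha_jf_j$ and $Y=\sum\beta_jh_j$ with nonnegative coefficients that do not depend on $s$. Indeed, $P$ preserves this form, and $O_r$ only replaces $(\alpha_2,\beta_2,\beta_3)$ by $(0,0,\alpha_2)$.

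We have $K=\mathrm EP^J$, with $J$ binomial with parameters $\kappa$ and $1/\kappa$. Thus $\mathrm EJ=1$, the values $0$ and $1$ each have probability at least $\frac14$, and the value $2$ has probability at least $\frac16$. Put $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_0+\beta_1$. As $p\le\frac14$, one application of $K$ gives
$$\alpha^{\rm new}\ge(1-2p)\alpha,\qquad \alpha_2^{\rm new}\ge\frac\alpha8,\qquad \beta^{\rm new}\ge(1-2p)\beta+\frac{p\beta_3}{256},\qquad \beta_0^{\rm new}\ge\frac\beta8.$$

Now $(1-2p)^{1/p}\ge\frac1{16}$. Hence $\alpha\ge a/16$ before each round, and $\beta_3\ge a/128$ after it. Each of the last $1/p$ rounds adds at least $2^{-15}pa$ to $\beta$, so $\beta\ge2^{-19}a$ after the last round. The extra application of $K$ gives $\beta_0\ge2^{-22}a$, and the cleanup leaves $X=\beta_0h_0$. Induction on $r$ completes the proof. ∎

### Proof of Proposition 5

Condition on the visible variables. The rest of the process can be generated one level at a time, starting from the top. Given level $r+1$, draw the signs $b$ of the hubs of level $r$ independently. Given these signs, the $m$ coordinates of level $r$ are independent processes. Coordinate $i$ is copied along the forest, except across hubs with pair $(r,i)$.

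At such a hub, the law of the bits of two children, given the parent's bit, involves only the first three moments of $\nu_b$. It therefore does not depend on $b$.

Suppose we sample a coordinate lazily, always sampling ancestors first. By the Markov property, the conditional law of a new child's bit depends only on $b$, the parent's bit, and the bits of the siblings already sampled. We conclude:

$(\ast)$ *The sign $b$ of a hub is not needed until the missing bit of a third child is sampled.*

A *probe of level $r$* specifies a state node $u$ and a sign vector $w$. It returns a fresh random sign with mean $F(w\circ x^{(r)}(u))$. Learning $b$ at a hub of level $r-1$ is one probe of level $r$.

**From readings to probes.** To answer the $N$ readings, sample level 0 along the paths from the roots to the nodes read. The union of these paths has at most $N$ branching nodes. We need $b$ only at branching hubs and at hubs whose $z$ is read. Once $z$ has been sampled, later children are drawn conditionally on it. So the readings can be simulated exactly with at most $2N$ probes of level 1.

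**From one level to the next.** We claim that, for $1\le r\le k$, a procedure making a bounded random number $N_r$ of probes of level $r$ can be simulated exactly with $N_{r+1}$ probes of level $r+1$, where
$$\mathrm EN_{r+1}\le(2/t)\,\mathrm EN_r. \tag{1}$$

The simulator keeps the union of the root paths of the probed nodes. At each hub, the first child to enter this union is *early* and the others are *late*. A late node is initially *closed* and may later be opened. Bit $i$ is *available* at a node if its root path, including the node itself, contains no closed child of a hub with pair $(r,i)$. A probe $(u,w)$ is answered as follows.

1. Add the root path of $u$. Open every late node on it whose subtree has received at least $t$ probes, counting this one.
2. Sample all available bits along the path that have not yet been sampled. Let $F_0$ be $F(w\circ x^{(r)}(u))$ with the unavailable bits replaced by zero.
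3. Draw $U$ uniformly from $[-1,1]$. If $|U-F_0|>t/\sqrt m$, return the sign of $F_0-U$.
4. Otherwise, open all closed nodes on the path, sample the remaining bits, and return the sign of $F(w\circ x^{(r)}(u))-U$.

After step 1 the path contains at most $t$ closed nodes. To see this, consider the closed node nearest the root. Its subtree has fewer than $t$ probes. Each late node further down the path has an early sibling, and these siblings have disjoint subtrees that each contain a probe.

Consequently at most $t$ bits are unavailable at $u$, and $|F(w\circ x^{(r)}(u))-F_0|\le t/\sqrt m$ whatever their values. The answer is thus always the sign of $F(w\circ x^{(r)}(u))-U$. All sampling decisions depend only on values already sampled and on independent randomness. Hence the simulation is exact.

By $(\ast)$, a hub costs a probe of level $r+1$ only if two of its late children have been opened, and it costs at most one. In particular $N_{r+1}\le N_r$. There are two cases.

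- Both children were opened in step 1. The nodes whose subtrees eventually receive at least $t$ probes form a forest with at most $N_r/t$ leaves. At most $N_r/t$ hubs have two children in that forest.
- One child was opened in step 4. For each probe, that step has conditional probability at most $t/\sqrt m=t^{-2}$ and opens at most $t$ nodes. The expected number of such hubs is at most $\mathrm EN_r/t$.

This proves (1).

Composing the simulations gives a procedure that does not know $s$ and makes at most $2N(2/t)^k$ probes of level $k+1$ in expectation. Its runs for the two signs can be coupled to agree until the first such probe. Markov's inequality finishes the proof. ∎

### Proof of Proposition 6

The kernels $P_\kappa$ and their stationary laws $\pi$ are rational. Choose a large $d$ such that $d\,P_\kappa(a,a')$ is an integer for all types $a,a'$ and both signs. For sufficiently divisible $n$, take $n\pi(a)$ vertices of type $a$.

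Partition each type class into cliques of size $dP_\kappa(a,a)$. Join distinct classes by disjoint complete bipartite graphs, so that each vertex of type $a$ has $dP_\kappa(a,a')$ neighbors of type $a'$. Reversibility makes the edge counts agree. The graph is $(d-1)$-regular, and $\hat A$ acts as $P_\kappa$ on functions of the type.

These properties pass to finite covers and to disjoint unions of copies. Consider the cover that attaches to each vertex one bit per edge, where crossing an edge flips its bit. A cycle in this cover projects to a nonbacktracking closed walk that uses each edge an even number of times. So the girth at least doubles. We may therefore make the girth exceed $N+1$, and then take copies so that both graphs have the same, arbitrarily large size $n$.

Consider the following ideal way to answer queries.

- An unseen name is assigned a uniform vertex, recorded as a new root.
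- A new neighbor query at $v$ draws a uniform vertex from the closed neighborhood of $v$. It is recorded as a child of $v$ and given a uniform unused name.
- A pair query is answered positively exactly for a parent and its child.

At most $2N$ vertices are recorded. Call it a failure if a child coincides with a recorded vertex, or if a new root is within distance $4N$ of one. The probability of failure is at most
$$2N^2/d+4N^2d^{4N}/n,$$
which is below $1/12$ when $d$ and then $n$ are large.

Without a failure, the pair answers are correct, by the girth and the separation of the roots. In the real process, each new draw is uniform over a subset of the ideal choices that contains all the nonfailing ones. Every history without failure is therefore at least as likely in the real process. This bounds the total variation distance by $1/12$.

In the ideal process, roots have stationary types and children follow $P_\kappa$. A holding step repeats a node of the forest process, and a stationary hub is a child of a fresh root. Thus at most $2N$ readings produce all the answers. ∎

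### Proof of Proposition 7

Let $S=(X,Y,\text{one auxiliary coordinate})\in\mathbb R^{2m+1}$. In the decoder the auxiliary coordinate is zero, and $|S|\le1$ everywhere at all times. All errors below are maxima over vertices.

**Gates.** A *gate*, specified by a flag $\chi$ and a unit vector $e$, projects $S$ onto the half-space $\langle e,S\rangle\ge0$ where $\chi=1$ and does nothing elsewhere. Gates are 1-Lipschitz and fix zero. The gates for $e$ and $-e$ together delete the component along $e$.

Suppose the component of $S$ in a given plane lies on a known line. Within that plane, project successively onto $Q\ge3$ lines that turn by equal steps through a total angle $\vartheta\le\pi$. This takes $2Q$ gates. It rotates the component by $\vartheta$ and multiplies it by $\cos^Q(\vartheta/Q)\ge1-5/Q$. So a flagged rotation can be implemented with error at most $5/Q$.

Let $e$ be the direction $\hat{\mathbf 1}$ in the $Y$ register. The map $O_r$ is the following sequence.

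1. For each $j$, at hubs of level $r$ with $w_j=-1$, negate $Y_j$ by rotating it through the auxiliary coordinate.
2. At hubs of level $r$, delete the component along $e$.
3. For each $i$, at hubs with pair $(r,i)$, rotate $X_i$ onto $e$.
4. At hubs of level $r$, apply the gate with direction $e$.
5. Repeat step 1.

This takes $O(mQ)$ gates and has error at most $15m/Q$. The cleanup deletes $Y$ at hubs, using $O(km)$ gates, and then applies a fixed linear contraction.

There are $2^{O(k)}$ rounds, and errors at most add because all maps are 1-Lipschitz. Choose $Q=2^{O(k)}$ so that their total is at most $\gamma_0/8$. The number $N_g=2^{O(k)}$ of gates does not depend on $\kappa$. Put $\kappa=32N_g/\gamma_0$.

The GCN will use one layer per gate, $\kappa$ layers per application of $K$, and one output layer. Its depth is $M_0=2^{O(k)}$. Put $\delta=1/M_0$.

**Flags.** For a flag $\chi$, let $\lambda^2=\mathrm E(1-\delta\chi)^2$, the expectation being over a step from a state. Define $\zeta_\chi=\tau_\chi$ at states and $\zeta_\chi=(1-\delta\chi)\tau_\chi/\lambda$ at hubs. Direct calculation gives $P\zeta_\chi=\lambda\zeta_\chi$.

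Each flag has probability at most $\frac12$, so $1-\delta/2\le\lambda\le1$. It follows that $1\le|\zeta_\chi|\le2$ where $\chi=0$, and $|\zeta_\chi|\le1-\delta/2$ where $\chi=1$. Thus $\chi$ is a trapezoidal function of $\zeta_\chi$, that is, a linear combination of four shifted ReLUs with coefficients $\pm2/\delta$. Moreover, $\hat A^l\zeta_\chi=c_{\chi,l}\zeta_\chi$ with known $c_{\chi,l}\in[\frac14,1]$ for $l\le M_0$.

**Layers.** We first disregard the norm constraints. The channels form four groups.

- Group 0 is the constant $1$.
- Group 1 holds the nonnegative functions $c_{\chi,l}\zeta_\chi+2$, propagated by identity weights.
- Group 2 holds the four shifted ReLUs of each $\zeta_\chi$, recomputed at each layer from groups 0 and 1.
- Group 3 holds a vector $h$ that encodes $S$.

Every flag is an exact linear function of group 2 at every layer. At the input, $h=S+2\cdot\mathbf 1$.

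For a gate $(\chi,e)$, take an orthogonal matrix $U$ with first row $e$, and set
$$h^{\rm new}=\sigma\big(U\hat AS+2\cdot\mathbf 1-2(\hat A\chi)e_1\big),\qquad S^{\rm new}=U^\top\big(h^{\rm new}-2\cdot\mathbf 1+2\chi e_1\big).$$
The second formula defines $S^{\rm new}$ as a linear function of the channels. By induction, the first is a GCN layer. For a layer of $K$, use $U=I$ and $\chi=0$, which gives $S^{\rm new}=\hat AS$ whenever $|S|\le2$. The linear part of a cleanup is absorbed into the following layer.

If $|S|\le2$ and $\hat A\chi$ were equal to $\chi$, a gate layer would apply the gate to $\hat AS$ exactly. In fact $|\hat A\chi-\chi|\le1/\kappa$, and $\hat A$ moves a function bounded by one by at most $2/\kappa$. Compared with the sequence of pointwise gates, each gate layer therefore adds error at most $4/\kappa$. The total is at most $\gamma_0/8$, which also verifies $|S|\le2$ by induction.

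The output layer has the single channel $\sigma(\langle\hat{\mathbf 1},\hat AX\rangle+3)>0$, placed in group 3. Since $\hat A$ is doubly stochastic, Proposition 4 shows that its average is within $\gamma_0/4$ of $3+s\gamma/2$. The two averages differ by at least $\gamma_0/2$.

**Normalization.** Each weight matrix is block triangular, because a group depends only on itself and on earlier groups. Its diagonal blocks have norm at most one. Let $R=2^{O(k)}$, with $R\ge1$, bound the Frobenius norms of the off-diagonal parts and the norms of the input rows.

Rescale group $j$ by $(RM_0)^{-j}$ in every layer. By homogeneity of the ReLU this is again a GCN, and its weights have norm at most $1+1/M_0$. Divide the weights by $1+1/M_0$ and the input by $R$. The result is a normalized GCN, and its output has been multiplied by at least $(RM_0)^{-3}/(3R)=2^{-O(k)}$. ∎

### Proofs of Theorems 1 and 2

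Suppose the losses on the two graphs differ by more than $2\varepsilon$. The output laws of an $\varepsilon$-estimator of cost $N$ are then at total variation distance at least $\frac13$. Propositions 5 and 6 give $\frac13\le\frac16+4N(2/t)^k$, that is,
$$N\ge\tfrac1{24}(t/2)^k. \tag{2}$$

**Theorem 1.** Apply Proposition 7 with $k=\lfloor c_1\log\mu\rfloor$. For a small enough absolute constant $c_1$, the depth and width are at most $\mu$, and the losses differ by more than $2\varepsilon$. Append identity layers to reach depth $M$. They preserve the average of the positive output. Now (2) gives $N\ge2^{k(k-1)}/24\ge\mu^{c\log\mu}$.

By the identities in the proof of Proposition 4, each $\hat A^jH^{(0)}$ is a function of the visible variables plus a linear image of $f_0,f_1,f_2$ for level 0. Neither part involves $s$. A reading determines these rows, so the stronger vertex queries are covered.

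Finally, $L$ is locally linear in the last weight vector $W$, so $L=\langle\nabla_WL,W\rangle$ with $|W|\le1$. An estimate of this gradient within $\varepsilon$ gives one of $L$.

**Theorem 2.** Take $\kappa=2$ and $\delta=\frac12$, and use the decoder itself, with $g(X,Y)=\langle\hat{\mathbf 1},X\rangle$. Its maps depend only on visible variables. It has width $2m$, depth at most $4(k+1)^2m$, and loss $s\gamma/2$.

Choose $k=\lfloor\log(1/\varepsilon)/23\rfloor$ and $t=\lfloor M^{1/18}\rfloor$. For large $C$, we have $\gamma_0>2\varepsilon$ and $4(k+1)^2m\le M$. Pad with identity maps. Then (2) gives $N\ge(1/\varepsilon)^{c\log M}$. ∎

## Appendix B. Proof of the Upper Bound

The notation is that of Section 3.2.

### Proof of Proposition 8

If tree nodes at distance $j$ have labels $u$ and $u'$, reversibility gives $\mathrm E[f(u)f'(u')]=\langle f,P^jf'\rangle$. Orthogonal eigenfunctions of $P$ therefore contribute no cross terms. It suffices to treat a scalar unit eigenfunction $f$, with eigenvalue $\rho$. Put
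$$\lambda=1-\rho^2,\qquad a=\langle f,\mathcal Af\rangle=1-\omega^2\rho^2,$$
so that $\max\{\lambda,1/M\}\le a\le\lambda+1/M$.

Let $\varphi$ be the array of values of $f$ at the leaves. Its values at the pendant nodes are $\rho\varphi+\xi$, where $\xi$ has uncorrelated centered entries of variance $\lambda$. Then
$$J_lf=\begin{cases}a\varphi+\omega^2\rho^2B\varphi-\omega^2\rho(I-B)\xi,&l\text{ even},\\ (\rho/M)\varphi+\omega^2\rho B\varphi+\xi,&l\text{ odd}.\end{cases}$$
In both cases,
$$\|B^{-1/2}J_lf\|\le a\|B^{-1/2}\varphi\|+\|B^{1/2}\varphi\|+\|B^{-1/2}\xi\|. \tag{3}$$

For the last term, $\|\Pi_j\xi\|^2\le4^{1-j}\lambda$ gives $\|B^{-1/2}\xi\|^2\le4\sqrt h\,\lambda$.

Two leaves whose lowest common ancestor has level $i$ have correlation $c_i$, where $c_0=1$ and $c_i=(1-\lambda)^{2^{i-1}}$ for $i\ge1$. For $j\le h$,
$$\|\Pi_j\varphi\|^2\le1-\|E_j\varphi\|^2\le1-c_j\le2^{j-1}\lambda.$$
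Hence $\|B^{1/2}\varphi\|^2\le h^{-1/2}(h\lambda/2+2^{-h-1})\le\sqrt h\,a$.

Finally, $\|\Pi_j\varphi\|^2\le\|E_{j-1}\varphi\|^2\le\sum_{i<j}4^{i-j+1}c_i$. Summing over $j$,
$$\|B^{-1/2}\varphi\|^2\le4\sqrt h\sum_{i=0}^h2^ic_i=O\big(\sqrt h\min\{M,1/\lambda\}\big)=O(\sqrt h/a).$$

Each term of (3) has square $O(\sqrt h\,a)$, as required. ∎

### Proof of Theorem 3

For sequences $f=(f_1,\dots,f_M)$ of vertex functions, define
$$\langle f,f'\rangle_*=\sum_{l=1}^{M-1}\langle f_l,\mathcal Af'_l\rangle+\langle f_M,f'_M\rangle .$$
Since $\|Z_{l+1}\|^2\le\|Z_l\|^2-\langle Z_l,\mathcal AZ_l\rangle$, we have $\|Z\|_*\le R:=\|Z_0\|$.

**One pass.** Fix $\tilde Z$ and put $e=Z-\tilde Z$. Let $\nu_l$ be the variance of the estimate of $P\tilde Z_l(u)$, averaged over $u\sim\pi$, and put $\nu=\sum_{l=0}^{M-1}\nu_l$. The maps $\psi_{l,u}$ are 1-Lipschitz, and the estimates are fresh and unbiased. Therefore
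$$\|e_{l+1}(u^{(l+1)})-y_{l+1}\|^2\le\omega^2\|(Pe_l)(u^{(l+1)})-(I-B)y_l\|^2+\nu_l .$$
Expand the square and use $I-\omega^2(I-B)^2\succeq B$. The right side is at most
$$\|e_l(u^{(l)})-y_l\|^2-\langle e_l,\mathcal Ae_l\rangle-\langle y_l,By_l\rangle+2\langle J_le_l,y_l\rangle+\nu_l .$$

Let $J_l^*$ be the adjoint of $J_l$, and define
$$T_l=\mathcal A^{-1}J_l^*y_l\quad(l<M),\qquad T_M(v)=\mathrm E[y_M(1)\mid u_1^{(M)}=v],$$
$$V=\sum_{l=1}^{M-1}\langle y_l,By_l\rangle+\|y_M\|^2 .$$
The symmetries of the tree act transitively on its leaves and commute with $B$, so an average over leaves may be replaced by leaf 1. Summing the inequalities over $l$, with $e_0=y_0=0$, gives
$$\|e\|_*^2+V\le2\langle e,T\rangle_*+\nu. \tag{4}$$

By Proposition 8, for $l<M$,
$$\langle T_l,\mathcal AT_l\rangle=\langle J_lT_l,y_l\rangle\le\sqrt{\Lambda\langle T_l,\mathcal AT_l\rangle\langle y_l,By_l\rangle}.$$
Also $\|T_M\|\le\|y_M\|$. Thus $\|T\|_*^2\le\Lambda V$.

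**Sampling the correction.** By reversibility, the tree conditioned on one label can be sampled by walking outward from that node. One such pass gives an unbiased sample of $T_M(v)$.

For $l<M$, use $\mathcal A^{-1}=\sum_{j\ge0}\omega^{2j}P^{2j}$. Draw $j$ with probability $\omega^{2j}/M$. Walk $2j$ steps from $v$ to $v'$, and one further step to $v''$. Run a pass $y$ conditioned on $u_1^{(l)}=v'$ and a pass $y'$ conditioned on $u_1^{(l+1)}=v''$. Then
$$M\big[y_l(1)-\omega^2((I-B)y'_l)(1)\big]$$
is unbiased for $T_l(v)$. Its second moment, averaged over $v\sim\pi$, is at most $4M^2\|y_l\|^2\le16M^4\langle y_l,By_l\rangle$.

Let $\hat T$ average $16M^4$ independent samples at each $(l,v)$. Since $\mathcal A\preceq I$,
$$\mathrm E\|\hat T\|_*^2\le(\Lambda+1)V\le2\Lambda V.$$
With $\eta=1/(2\Lambda)$, inequality (4) now gives
$$\mathrm E\|e-\eta\hat T\|_*^2\le\|e\|_*^2-2\eta\langle e,T\rangle_*+\eta V\le(1-\eta)\|e\|_*^2+\eta\nu. \tag{5}$$

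**Iteration.** Let $\Delta^0=(Z_0,0,\dots,0)$ and $\tilde Z^k=\sum_{j\le k}\Delta^j$. Let $\Delta^{k+1}=\eta\hat T$ be the correction computed from $\tilde Z^k$, with zero component at layer 0. In that computation, estimate each $P\Delta^j_l(u)$ from $15\cdot4^{k-j}$ independent steps out of $u$. One step has average variance
$$\langle\Delta_l^j,(I-P^2)\Delta_l^j\rangle\le\langle\Delta_l^j,\mathcal A\Delta_l^j\rangle.$$

Put $q=1-\eta/2\ge\frac34$. We claim that
$$\mathrm E\|Z-\tilde Z^k\|_*^2\le q^kR^2 .$$
This holds for $k=0$. If it holds up to $k$, then $\mathrm E\|\Delta^j\|_*^2\le5q^jR^2$ for $1\le j\le k$, while $\langle Z_0,\mathcal AZ_0\rangle\le R^2$. Hence
$$\mathrm E\nu\le\sum_{j=0}^k\frac{5q^jR^2}{15\cdot4^{k-j}}\le\frac{q^kR^2}2 .$$
Applying (5) conditionally on the earlier corrections proves the claim for $k+1$.

Choose $k=O(\Lambda\log(2/\varepsilon))$ with $4q^k\le\varepsilon^2$, and set $\hat H=\omega^{-M}D^{1/2}\tilde Z_M^k$. Since $\omega^{2M}\ge\frac14$ and $\pi(v)\propto D_{vv}$, this gives the stated Frobenius bound.

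**Cost.** Each value $\Delta_l^j(v)$ has its own independent randomness. Compute it only when first needed, and then store it. The tree has $M^{O(1)}$ nodes, the additional walks have expected length $O(M)$, and a step takes $O(1)$ queries. The vertices requested by one evaluation depend only on the graph and on that evaluation's own randomness.

Thus the largest expected cost $N_k$ of one value of $\Delta^k$ satisfies
$$N_0=O(1),\qquad N_{k+1}\le M^{O(1)}\sum_{j\le k}4^{k-j}N_j .$$
The expected cost of a row of $\hat H$ is therefore $M^{O(k)}=(2/\varepsilon)^{O(\log^{3/2}M)}$.

**The loss.** Run the construction with accuracy $\varepsilon/20$, and average $g(\hat H(v,:))$ over $\lceil400/\varepsilon^2\rceil$ independent uniform vertices. Replacing $\hat H$ by $H^{(M)}$ changes this average by at most $\varepsilon/20$ in expectation. Since $\|H^{(M)}\|_F^2\le n$, the variance of $g(H^{(M)}(v,:))$ is at most one, so the expected sampling error is also at most $\varepsilon/20$.

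The error exceeds $\varepsilon$ with probability at most $\frac1{10}$. Stopping at ten times the bound on the expected cost adds at most $\frac1{10}$ to the failure probability. This is the required $\varepsilon$-estimator. ∎
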